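# The One Standard Error Rule for the Lasso: When Does It Select the Right Variables?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simulations of Chen and Yang suggest that the one standard error rule (1se rule) selects variables better than regular cross validation (CV). We find the sparsity thresholds at which it succeeds or fails for the Lasso. We consider a linear model with $n$ observations, $p$ Gaussian predictors and $s$ sufficiently strong nonzero coefficients, where $p/s\to\infty$ and $s\log^6(np)=o(n)$. The covariance matrix has bounded spectrum and satisfies the irrepresentable condition. The errors have a finite fourth moment and nonconstant absolute value, the number of folds is fixed, and the tuning grid is fine. The results are the following. 1. We locate the penalty chosen by the rule, including the range where the Lasso's excess risk is much larger than the standard error. 2. When the penalty is scaled by the square root of the sample size, the rule is selection consistent if and only if $s\log(s\log p)=o(\sqrt n)$. Its false discovery proportion vanishes if and only if $s\log\log(p/s)=o(\sqrt n)$. Other penalty scalings, including that of glmnet, are also treated. 3. At the thresholds, the limiting probabilities are explicit chi-square probabilities, and the false discovery proportion is asymptotically either 0 or 1.

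**Keywords:** cross validation; tuning parameter selection; variable selection; false discovery proportion; phase transition

## 1. Background

The 1se rule was introduced for pruning trees [1]. It is now a textbook recommendation [2] and a default in the glmnet software [3]. Chen and Yang [4] asked whether it works. They proved that its standard error formula is asymptotically relatively unbiased for procedures that converge faster than $n^{-1/4}$ in $L_4$. Their second question was whether the rule improves variable selection. Their simulations suggested that it often does, and they called for further theory. This paper takes up that question.

### 1.1. The Lasso and Its Penalty Scale

Let $y_i=x_i'\beta+\epsilon_i$ with error variance $\sigma^2$. For a sample of size $N$, write the Lasso [5] as

$$\hat\beta(u)=\arg\min_b\ \tfrac12\|y-Xb\|^2+\sigma\sqrt{Nu}\,\|b\|_1,\qquad u>0. \tag{1}$$

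The parameter $u$ is the squared penalty in units of the noise level. It only relabels the usual $\lambda$, so the methods below do not require knowledge of $\sigma$. When $X$ has a density, almost surely the solution is unique for all $u$ and has at most $\min(N,p)$ nonzero entries [6].

### 1.2. Tuning Parameter Selection

Split the data into $K\ge2$ folds of equal size, and let $m=n(K-1)/K$. Let $CV_k(u)$ be the mean squared error on fold $k$ of the Lasso trained on the other $m$ observations. Let $CV(u)$ be the mean of these $K$ numbers, and $SE(u)$ their sample standard deviation divided by $\sqrt K$. Given a finite candidate set $\mathcal U$, regular CV takes a minimizer $\hat u_{min}$ of $CV$. The 1se rule takes

$$\hat u_{1se}=\max\{u\in\mathcal U:\ CV(u)\le CV(\hat u_{min})+SE(\hat u_{min})\}. \tag{2}$$

The final estimators are $\hat\beta_{min}=\hat\beta(a\hat u_{min})$ and $\hat\beta_{1se}=\hat\beta(a\hat u_{1se})$, computed on all $n$ observations. The fixed *refit factor* $a>0$ records how a common $\lambda$ is carried from the training sets to the full sample:

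- $a=(K-1)/K$ if the coefficient of $\|b\|_1$ in (1) is $\lambda$, as in Equation (1) of [4];
- $a=1$ if it is $\lambda\sqrt N$;
- $a=K/(K-1)$ if it is $\lambda N$, as in glmnet.

### 1.3. Goal and Earlier Work

With a suitable nonrandom penalty, the Lasso recovers the true variables under the irrepresentable condition [7,8]. For Gaussian designs and strong signals, this is possible up to $s\log p\asymp n$ [9]. Tuning for prediction, however, can select too many variables [7,10]. For regular CV, Chetverikov, Liao and Chernozhukov [11] bound the selected size by $s$ times logarithmic factors. Feng and Yu [12] obtain selection consistency by modifying the CV procedure. Precise results on CV tuning are available when $p$ is proportional to $n$ [13,14]. Another line of work studies the accuracy of the CV standard error itself [15–17]. We know of no earlier result that gives selection thresholds for (2).

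The difficulty is that the excess risk of the Lasso, of order $s\log(p/s)/n$, can be much larger than the standard error, of order $n^{-1/2}$. Risk bounds that hold up to a constant factor then cannot locate $\hat u_{1se}$. We instead determine the CV curve near its minimum up to $O_P(s/n)+o_P(n^{-1/2})$.

Our proof uses the decomposition of a Gaussian design in [9]. The control of false selections through sparse eigenvalues and thresholded scores follows ideas in [18,19]. The lower bound for small penalties is related to the noise barrier of Bellec [20].

Section 2 states the results and works out an example. Section 3 concludes, and Appendix A contains the proofs.

## 2. Theoretical Results on the One Standard Error Rule

### 2.1. Setting

Let $S$ be the support of $\beta$, $s=|S|\ge1$, $J=S^c$, $z=\operatorname{sign}(\beta_S)$ and $\beta_{\min}=\min_{j\in S}|\beta_j|$. The predictor vectors $x_i$ are i.i.d. $N(0,\Sigma)$. Put

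$$\gamma=\Sigma_{JS}\Sigma_{SS}^{-1}z,\qquad \Omega=\Sigma_{JJ}-\Sigma_{JS}\Sigma_{SS}^{-1}\Sigma_{SJ},\qquad q=z'\Sigma_{SS}^{-1}z,$$

and let $L=\log(p/s)$ and $\ell=\log(np)$. Here $p,s,\beta,\Sigma$ and $\mathcal U$ may depend on $n$, while $K$, $a$, the error distribution and a constant $C_0>1$ are fixed. We write $A\asymp B$ for the same order and $A\ll B$ for $A=o(B)$. The following conditions are assumed throughout.

- **C1.** The eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$, and $\|\gamma\|_\infty\le1-1/C_0$.
- **C2.** The errors are i.i.d., independent of the predictors, and have mean zero. Also $0<\kappa:=\operatorname{Var}(\epsilon_1^2)/\sigma^4<\infty$.
- **C3.** $p/s\to\infty$ and $s\ell^6=o(n)$.
- **C4.** $\beta_{\min}/\sigma\gg n^{-1/4}+\sqrt{s\ell^3/n}$.
- **C5.** The set $\mathcal U\subset(0,\infty)$ is nonrandom and has at most $(np)^{C_0}$ points. It meets every interval $[u,(1+C_0/\log p)u]$ with $1\le u\le n$.

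Condition C4 allows any coefficients bounded away from zero. Condition C5 allows arbitrarily small and arbitrarily large candidates.

With $\bar\Phi$ the standard normal tail, define

$$\nu(u)=\sum_{j\in J}\left\{\bar\Phi\Big(\frac{(1-\gamma_j)\sqrt u}{\sqrt{\Omega_{jj}}}\Big)+\bar\Phi\Big(\frac{(1+\gamma_j)\sqrt u}{\sqrt{\Omega_{jj}}}\Big)\right\}. \tag{3}$$

This decreasing function will measure the number of false selections at level $u$. Define $u_0,u_F,u_R$ and $h$ by

$$\nu(u_0)=su_0,\qquad \nu(u_F)=s,\qquad \nu(u_R)=1,\qquad h=\frac{K-1}{K}\,\frac{\sqrt{\kappa n}}{q}. \tag{4}$$

Then $u_0\asymp L$ and $h\asymp\sqrt n/s$.

Finally, let $SE_0$ be the standard error formula applied to the $K$ fold means of $\epsilon_i^2/\sigma^2$, and put $\chi_n=\sqrt{n/\kappa}\,SE_0$. By the central limit theorem, $\chi_n$ converges in distribution to a positive variable $\chi$, where $(K-1)\chi^2$ is chi-square with $K-1$ degrees of freedom.

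**Definition 1.** For an estimator with support $\hat S$, the number of false selections is $V=|\hat S\setminus S|$. The false discovery proportion is $\mathrm{FDP}=V/\max(1,|\hat S|)$. The estimator is selection consistent if $P(\hat S=S)\to1$.

### 2.2. Which Penalty Does the Rule Choose?

**Theorem 1.** *Assume C1–C5.*

*(i) The selected penalties satisfy*

$$\hat u_{min}=u_0+O_P(1+\ell/\sqrt s),\qquad \hat u_{1se}=u_0+h\chi_n+O_P(1)+o_P(h).$$

*(ii) For each $\alpha>0$ there are $c,C>0$ such that, for large $n$, the following holds with probability at least $1-\alpha$. Let $\hat u$ be either selected penalty, and put $\hat\nu=\nu(a\hat u)$.*

- *If $\hat\nu\le su_0^4$, then $\hat\beta(a\hat u)$ has the correct signs on $S$ and $V\le C\hat\nu$. If also $\hat\nu\ge C$, then $V\ge c\hat\nu$.*
- *If $\hat\nu>su_0^4$, then $V\ge csu_0^2$.*

**Remark 1.** Above $u_0$, each unit increase of $u$ costs about $q\sigma^2/m$ in CV error and divides $\nu$ by a constant. One standard error pays for $h\chi_n$ units. The rule thus reduces $\nu$ by a factor exponential in $\sqrt n/s$. When $s$ is of order $\sqrt n$ or larger, the two selected penalties differ by only $O_P(1)$.

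**Remark 2.** The proof shows that $SE(\hat u_{min})=\sigma^2\sqrt{\kappa/n}\,(\chi_n+o_P(1))$ whenever $s=o(\sqrt n)$. This includes the range $\sqrt n/L\ll s\ll\sqrt n$, where the Lasso converges too slowly for the condition in Theorem 1 of [4].

### 2.3. When Are the Right Variables Selected?

Put

$$r_F=\frac{u_F/a-u_0}{h},\qquad r_R=\frac{u_R/a-u_0}{h}.$$

**Theorem 2.** *Assume C1–C5.*

*(i) For the 1se rule, $\mathrm{FDP}-\mathbf 1\{\chi_n\le r_F\}\to0$ in probability. In particular,*

$$E\,\mathrm{FDP}=P(\chi\le r_F)+o(1).$$

*(ii) Suppose $h+|u_R/a-u_0|\to\infty$, which always holds if $a\le1$ or $s=o(\sqrt n)$. Then, for the 1se rule, the events $\{\hat S=S\}$ and $\{\chi_n>r_R\}$ differ by a set of probability $o(1)$. In particular,*

$$P(\hat S=S)=P(\chi>r_R)+o(1).$$

*(iii) Suppose $s\ge\ell^2$. For regular CV, $\mathrm{FDP}\to1$ in probability if $a\le1$, and $P(\hat S=S)\to0$ if $u_R/a-u_0\to\infty$.*

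**Corollary 1.** *Assume C1–C5. For $a\le1$, define $B_R$ and $B_F$ as follows.*

| Refit factor | $B_R$ | $B_F$ |
|---|---|---|
| $a<1$ | $s\log p$ | $s\log(p/s)$ |
| $a=1$ | $s\log(s\log p)$ | $s\log\log(p/s)$ |

*Then the 1se rule has these properties.*

*(i) It is selection consistent if and only if $B_R/\sqrt n\to0$. Also, $P(\hat S=S)\to0$ if and only if $B_R/\sqrt n\to\infty$.*

*(ii) Its FDP tends to 0 in probability if and only if $B_F/\sqrt n\to0$. Its FDP tends to 1 if and only if $B_F/\sqrt n\to\infty$.*

*For $a>1$, the FDP tends to 0, and $s\log s=o(\sqrt n)$ is sufficient for selection consistency. In that case there is $c=c(C_0,a)>0$ such that, if $p\le s^{1+c}$, statement (i) holds with $B_R=s\log s$.*

**Remark 3.** For $a=1$, the dimension enters the thresholds only through an iterated logarithm. Regular CV already pays for the dimension by choosing $u_0\asymp\log(p/s)$. The standard error only has to remove the false selections that remain, whose number is of order $su_0$.

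**Remark 4.** At the thresholds, the outcome is decided by $\chi_n$. This is the variation of the squared errors across folds, and it is independent of the predictors. In the critical range for the FDP, almost all of the selected variables are true or almost all are false, and each outcome has positive limiting probability.

**Remark 5.** The barrier near $\sqrt n$ comes from the rule. By Lemma A3 below, the Lasso with the nonrandom level $u=u_R+\log\ell$ is selection consistent throughout C1–C4. Using a fixed number $b>0$ of standard errors in (2) only replaces $h$ by $bh$ in the proofs, so Corollary 1 is unchanged.

### 2.4. An Illustrative Example

Take the autoregressive design of [4]: $\Sigma_{ij}=\rho^{|i-j|}$ with fixed $0\le\rho<1$, $S=\{1,\dots,s\}$, and positive coefficients. The Markov property gives

$$\gamma_{s+i}=\rho^i,\qquad \Omega_{s+i,s+i}=1-\rho^{2i},\qquad q=\frac{s(1-\rho)+2\rho}{1+\rho}.$$

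Thus C1 holds, and we assume C2–C5. In (3), each term with $\rho^iu\le1$ has order $e^{-u/2}/\sqrt u$. The other $O(\log u)$ terms sum to $o(1)$ as $u\to\infty$. It follows that, up to $O(1)$,

$$u_0=2L-3\log L,\qquad u_F=2L-\log L,\qquad u_R=2\log p-\log\log p.$$

The numerators in Theorem 2 are then as follows, up to a factor $1+o(1)$.

| $a$ | $hr_R$ | $hr_F$ |
|---|---|---|
| $(K-1)/K$ | $\frac{2}{K-1}\log(ps^{K-1})$ | $\frac{2}{K-1}\log(p/s)$ |
| $1$ | $2\log(s\log p)$ | $2\log\log(p/s)$ |
| $K/(K-1)$ | $\frac2K\log(s^K/p)$, if $p\le s^{K-\delta}$ for a fixed $\delta>0$ | $-\frac2K\log(p/s)$ |

For instance, take the glmnet scaling, ten folds, Gaussian errors, $\rho=0$, $p=n$ and $s\sim b\sqrt n/\log n$. Then the 1se rule satisfies

$$P(\hat S=S)\to P(\chi^2_9>32b^2/9),$$

while for regular CV this probability tends to zero.

Positive autocorrelation lowers $q$ and so helps the rule. This agrees qualitatively with Table A7 of [4]. There, with $n=p=1000$, unit coefficients and $\sigma^2=4$, the reported advantage of the rule is 0.25 at $\rho=0$, against 0.85 and 0.77 at $\rho=0.5$ and $0.9$.

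## 3. Conclusions

Under C1–C5, the benefit of the 1se rule for variable selection is governed by $\sqrt n/s$. When this ratio exceeds the logarithmic factors in Corollary 1, the rule finds the true model. Once $s$ reaches order $\sqrt n$, it moves the standardized penalty by only a bounded amount. At the thresholds, its success depends on chance variation in the estimated standard error.

The results require Gaussian predictors, strong signals, a fixed number of folds and a fine nonrandom grid. The model has no intercept. The compound symmetry design of [4] violates C1 and is not covered. Theorem 2(ii) also leaves one boundary case open: $a>1$, $s$ at least of order $\sqrt n$, and $\nu(au_0)\asymp1$.

## Appendix A. Proofs of the Main Results

We take $\sigma=1$ and write $\|v\|_\Sigma^2=v'\Sigma v$. By C1, the eigenvalues of $\Omega$ lie in $[1/C_0,C_0]$ and $q\asymp s$. All statements are for large $n$. Constants $c,C$ may change from line to line. They may depend on the fixed quantities in Section 2.1 and, outside Lemma A1, on a failure probability $\alpha$.

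Define $u_-$ by $\nu(u_-)=su_0^4$. By C3 and C4, we can choose sequences $H$ and $k_*$, the latter integer valued, with

$$\sqrt n+s\ell^3\ll H\ll n\beta_{\min}^2,\qquad s\ell^4\ll k_*\ll n/\ell^2.$$

Errors will be measured by

$$d(x)=s+\ell+\sqrt{\ell x}+x/\ell^2.$$

For each fixed $\delta>0$ there is $C_\delta$ such that

$$d(x+y)\le C_\delta\,d(x)+\delta y\qquad(x,y\ge0). \tag{A1}$$

### Appendix A.1. Three Lemmas

**Lemma A1.** *We have $\nu(1)\asymp p$ and*

$$e^{-C(v-u)}\le\nu(v)/\nu(u)\le e^{-c(v-u)}\qquad(1\le u\le v). \tag{A2}$$

*Moreover, $u_0\asymp L$, $\ u_0-u_-\asymp u_F-u_0\asymp\log L$, and $u_R-u_0\asymp\log(sL)$.*

**Lemma A2.** *Let $\xi\sim N(0,\Omega)$ and $M^\circ(u)=\#\{j\in J:|\xi_j+\gamma_j\sqrt u|>\sqrt u\}$. For each $\alpha>0$ there is $A$ such that the following holds with probability at least $1-\alpha$. For all integers $i\ge1$, we have $M^\circ(i)\le A\nu(i)$, and $M^\circ(i)\ge\nu(i)/2$ if $\nu(i)\ge A$.*

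**Lemma A3.** *Consider (1) on a sample of size $N\in\{m,n\}$. Let $R(u)=N\|\hat\beta(u)-\beta\|_\Sigma^2$, and let $V(u)$ be the number of false selections. For each $\alpha>0$, with probability at least $1-\alpha$, the following hold simultaneously in $u$.*

*(a) If $u_0\le u\le H/s$, then $|R(u)-qu|\le Cd(su)$. If $u>H/s$, then $R(u)\ge cH$.*

*(b) If $0<u\le u_0$, then $R(u)\ge qu_0+s(u_0-u)-Cd(su_0)$.*

*(c) If $u_-\le u\le H/s$, then the signs on $S$ are correct and $V(u)\le C\nu(u)$. If in addition $\nu(u)\ge C$, then $V(u)\ge c\nu(u)$.*

*(d) If $0<u<u_-$, then $V(u)\ge csu_0^2$.*

### Appendix A.2. Proof of Lemma A1

The function $\nu$ is a sum of $2(p-s)$ terms $\bar\Phi(t\sqrt u)$ with $t\in[c,C]$. Hence $\nu(1)\asymp p$. The normal hazard rate at $x\ge0$ lies between $x$ and $x+1$. So, for $u\ge1$, the logarithmic derivative of each term lies in $[-C,-c]$. This proves (A2).

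Next, $cpe^{-Cu_0}\le su_0\le Cpe^{-cu_0}$ gives $u_0\asymp L\to\infty$. Since $su_0^4=o(p)$, the level $u_-$ exists and exceeds 1. The remaining claims follow by applying (A2) to the definitions of $u_-,u_F$ and $u_R$. ∎

### Appendix A.3. Proof of Lemma A2

Let $Q$ be the correlation matrix of $\xi$, so that $\|Q\|\le C_0^2$. We use a standard Hermite expansion argument. Given square integrable functions $f_j(\xi_j)$, let $b_k$ be the vector of their $k$th normalized Hermite coefficients. Then

$$\operatorname{Var}\sum_jf_j(\xi_j)=\sum_{k\ge1}b_k'Q^{\circ k}b_k\le\|Q\|\sum_j\operatorname{Var}f_j(\xi_j).$$

Here $Q^{\circ k}$ is the entrywise power, and $\|Q^{\circ k}\|\le\|Q\|$ by Schur's inequality. Thus $EM^\circ(i)=\nu(i)$ and $\operatorname{Var}M^\circ(i)\le C\nu(i)$.

By (A2), the following sums are dominated by geometric series.

- Over $i$ with $\nu(i)\ge A$, Chebyshev's inequality bounds the sum of $P(M^\circ(i)<\nu(i)/2)$ by $C/A$.
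- Over $i$ with $\nu(i)\ge1$, it bounds the sum of $P(M^\circ(i)>A\nu(i))$ by $C/(A-1)^2$.
- If $\nu(i)<1$, then $P(M^\circ(i)>A\nu(i))\le\min\{1/A,\nu(i)\}\le\sqrt{\nu(i)/A}$, because $M^\circ(i)$ is an integer. These terms sum to at most $C/\sqrt A$.

Taking $A$ large completes the proof. ∎

### Appendix A.4. Proof of Lemma A3

Divide the design matrix by $\sqrt N$, and continue to call it $X$. Put $D=\sqrt N(\hat\beta(u)-\beta)$, so that $R(u)=\|D\|_\Sigma^2$. Write

$$X_J=X_SB+W,\qquad B=\Sigma_{SS}^{-1}\Sigma_{SJ}.$$

The rows of $W$ are i.i.d. $N(0,\Omega/N)$ and independent of $(X_S,\epsilon)$. Let $G=X_S'X_S$, let $\Pi$ be the projection onto the columns of $X_S$, and let $\bar W=(I-\Pi)W$.

**Step 1. The design.** For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ [21]. Take $x^2=4k\log(ep/k)$ and apply a union bound over supports and over $k$. With probability tending to one, for every $k\le\min(N,p)$ and every $k$-sparse $v$,

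$$\big|\|Xv\|-\|v\|_\Sigma\big|\le3\sqrt{k\log(ep/k)/N}\,\|v\|_\Sigma. \tag{A3}$$

Put $\varrho=\sqrt{k_*\ell/n}$, so that $\varrho^2\ell\to0$. We obtain

$$\|\Sigma_{SS}^{-1/2}G\Sigma_{SS}^{-1/2}-I\|\le\ell^{-2}, \tag{A4}$$

$$\|\bar Wf\|\asymp\|f\|\quad\text{and}\quad\|\Pi Wf\|\le C\varrho\|f\|\qquad\text{for $k_*$-sparse }f\in\mathbb R^J, \tag{A5}$$

$$\|\bar Wf\|^2\le Cu_0\|f\|^2\qquad\text{for $N$-sparse }f\in\mathbb R^J. \tag{A6}$$

The first part of (A5) uses $\|\bar Wf\|=\min_b\|X_Sb+X_Jf\|$. For the second part, the vectors $(b,0)$ and $(-Bf,f)$ are $\Sigma$-orthogonal. Polarizing (A3) therefore gives $|b'X_S'Wf|\le C\varrho\|b\|\|f\|$. For (A6), use $\|\bar Wf\|\le\|X_Jf\|$ and (A3) with $k=\min(N,p)\ge s$.

**Step 2. Reduction to the null variables.** Let $\mathcal O$ be the open set of $v\in\mathbb R^p$ for which $\sqrt N\beta_S+v_S$ has signs $z$. It contains every $v$ with $\|v\|^2<N\beta_{\min}^2$. On $\mathcal O$, the Lasso objective differs by a constant from the convex function

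$$F(v)=\tfrac12\|\epsilon-Xv\|^2+\sqrt u\,(z'v_S+\|v_J\|_1).$$

Hence a point of $\mathcal O$ minimizes $F$ if and only if it equals $D$.

Write $f=v_J$ and $\eta=v_S+Bf$. Then $Xv=X_S\eta+Wf$ and

$$\|v\|_\Sigma^2=\|\eta\|_{\Sigma_{SS}}^2+\|f\|_\Omega^2. \tag{A7}$$

For given $f$, the minimizing $\eta$ is

$$\eta=G^{-1}(X_S'\epsilon-\sqrt u\,z)-G^{-1}X_S'Wf. \tag{A8}$$

After substitution, it remains to minimize

$$\tfrac12\|\bar Wf\|^2-g'f+\sqrt u\,\|f\|_1,\qquad g=\zeta+\sqrt u\,(\gamma+\theta), \tag{A9}$$

where $\zeta=\bar W'\epsilon$ and $\theta=W'X_SG^{-1}z$.

Put $e_j=(|g_j|-\sqrt u)_+$. Suppose $f$ has support $\mathcal A$ and is stationary for (A9) on that support. Then

$$\|\bar Wf\|^2=\sum_{j\in\mathcal A}(g_jf_j-\sqrt u\,|f_j|)\le\|e_{\mathcal A}\|\,\|f\|. \tag{A10}$$

If $f$ is a global minimizer, then $|g_j-(\bar W'\bar Wf)_j|\le\sqrt u$ for all $j$. Consequently, for any $w$ supported on $\{j:e_j>0\}$ with $w_jg_j\ge0$,

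$$\sum_j|w_j|e_j\le w'\bar W'\bar Wf\le\|\bar Ww\|\,\|\bar Wf\|. \tag{A11}$$

**Step 3. The scores.** Given $(X_S,\epsilon)$, the vectors $\zeta$ and $\theta$ are centered Gaussian. Their covariances are $\tau^2\Omega$ and $(z'G^{-1}z/N)\Omega$, where

$$\tau^2=\|(I-\Pi)\epsilon\|^2/N=1+O_P(n^{-1/2}+s/n).$$

Put $\xi=\zeta/\tau$. On the event $\tau=0$, whose probability tends to zero, let $\xi$ be an independent $N(0,\Omega)$ vector. Then $\xi\sim N(0,\Omega)$.

We now fix an event of probability at least $1-\alpha$ on which (A3), the conclusion of Lemma A2, and the following bounds all hold:

$$|\tau^2-1|+\|\theta\|_\infty\le\ell^{-2},\qquad\|\xi\|_\infty+\|X'\epsilon\|_\infty\le C\sqrt\ell,$$

$$\|\Pi\epsilon\|^2\le Cs,\qquad|z'G^{-1}\Sigma_{SS}G^{-1}X_S'\epsilon|\le C\sqrt s. \tag{A12}$$

The first line follows from the estimate of $\tau^2$, conditional Gaussian tail bounds and C3. The second follows from second moments given $X_S$. The rest of the proof is deterministic on this event.

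Define

$$U_j=\Big(\frac{\zeta_j}{1-\operatorname{sign}(\zeta_j)(\gamma_j+\theta_j)}\Big)^2,\qquad M(u)=\#\{j:U_j>u\}.$$

Since $\|\gamma+\theta\|_\infty\le1-c$, for all $u>0$ we have

$$e_j\asymp(\sqrt{U_j}-\sqrt u)_+,\qquad\max_jU_j\le C\ell. \tag{A13}$$

Replacing $(\zeta,\theta)$ by $(\xi,0)$ changes each $U_j$ by at most $C/\ell$, and turns $M$ into $M^\circ$. Lemma A2, monotonicity and (A2) therefore give, for $u\ge2$,

$$M(u)\le C\nu(u),\qquad M(u)\ge c\nu(u)\ \text{ if }\nu(u)\ge C. \tag{A14}$$

For $k=1,2,4$, it follows that

$$\sum_j(U_j-u)_+^k\le\sum_{i\ge0}(i+1)^kM(u+i)\le C\nu(u). \tag{A15}$$

By (A13), $e_j\le C(U_j-u)_+/\sqrt u$. Also $e_j\ge c/\sqrt u$ when $U_j>u+1$. Thus, for $u\ge2$,

$$\|e\|^2\le C\frac{\nu(u)}u,\qquad\|e\|_4^4\le C\frac{\nu(u)}{u^2},\qquad\|e\|^2\ge c\frac{\nu(u)}u\ \text{ if }\nu(u)\ge C. \tag{A16}$$

**Step 4. The null coefficients for $u\ge u_-$.** Let $f$ minimize (A9) among $k_*$-sparse vectors. Such a minimizer exists by (A5). Let $\mathcal A$ be its support. By (A5) and (A10),

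$$\|f\|\le C\|e_{\mathcal A}\|\le C\|e\|.$$

For $j\in\mathcal A$ we have $|g_j-(\bar W'\bar Wf)_j|=\sqrt u$. So either $|g_j|>\sqrt u-1/\sqrt u$, or $|(\bar W'\bar Wf)_j|\ge1/\sqrt u$. The first alternative implies $U_j>u-C$, since $u$ is large and $\|\gamma+\theta\|_\infty\le1-c$. Therefore, by (A5), (A14) and (A16),

$$|\mathcal A|\le M(u-C)+u\|(\bar W'\bar Wf)_{\mathcal A}\|^2\le C\nu(u)+Cu\|f\|^2\le C\nu(u).$$

The last quantity is at most $Csu_0^4<k_*$. Hence the sparsity constraint does not prevent a change in any single coordinate. So $f$ satisfies all the optimality conditions, and it is a global minimizer of (A9).

Apply (A11) with $|w_j|=e_j$. This vector is $k_*$-sparse by (A14), so $\|e\|\le C\|f\|$. We conclude that

$$\|f\|\asymp\|e_{\mathcal A}\|\asymp\|e\|.$$

If $\nu(u)\ge C$, the Cauchy–Schwarz inequality and (A16) now give

$$|\mathcal A|\ge\|e_{\mathcal A}\|^4/\|e\|_4^4\ge c\nu(u).$$

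**Step 5. The risk for $u\ge u_-$.** Let $D^\circ$ be the minimizer of $F$ obtained from this $f$ and (A8). Write (A8) as $\eta=\eta_0-\eta_1$. Expanding the square and using (A4) and (A12), we get

$$\|\eta_0\|_{\Sigma_{SS}}^2=qu+O(su/\ell^2+\sqrt{su}+s).$$

Also, $\|\eta_1\|\le C\|\Pi Wf\|\le C\varrho\|f\|$. If $f\ne0$, then $e\neq0$ and hence $u\le C\ell$ by (A13). In that case $\varrho\sqrt u\to0$, so

$$\big|\|\eta\|_{\Sigma_{SS}}^2-\|\eta_0\|_{\Sigma_{SS}}^2\big|\le C\varrho\sqrt{su}\,\|f\|+C\varrho^2\|f\|^2=o(s+\|f\|^2).$$

Together with (A7), this gives

$$qu+c\|e\|^2-Cd(su)\le\|D^\circ\|_\Sigma^2\le qu+C\|e\|^2+Cd(su). \tag{A17}$$

Since $u_-\ge u_0/2$, (A16) gives $\|e\|^2\le Csu_0^3$. For $u_-\le u\le H/s$ we therefore have $\|D^\circ\|^2\le CH<N\beta_{\min}^2$. Thus $D^\circ\in\mathcal O$ and $D^\circ=D$. With Step 4, this proves (c).

For $u\ge u_0$ we have $\|e\|^2\le C\nu(u_0)/u_0=Cs$. This proves the first part of (a).

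For $u_-\le u\le u_0$, (A2) and (A16) give $\|e\|^2\ge cs\,e^{c(u_0-u)}$. The exponential exceeds any fixed linear function of $u_0-u$, up to an additive constant. So (A17) proves (b) in this range.

**Step 6. Large penalties.** Let $u>H/s$. If $D\notin\mathcal O$, then $\|D\|^2\ge N\beta_{\min}^2\ge H$.

If $D\in\mathcal O$, then $D_J$ minimizes (A9). Now $u>\max_jU_j$, so $|g_j|<\sqrt u$ for all $j$. The identity in (A10) forces $D_J=0$, and hence $D=D^\circ$. Then (A17) gives $R(u)\ge cH$. This completes the proof of (a).

**Step 7. Small penalties.** Let $u<u_-$ and $\mathcal T=\{j:U_j>u_-+1\}$. By (A14), $|\mathcal T|\asymp su_0^4$. By (A13), $e_j\ge c/\sqrt{u_0}$ on $\mathcal T$. If $D\in\mathcal O$, apply (A11) with $|w|$ the indicator of $\mathcal T$. This gives

$$\|\bar WD_J\|^2\ge c|\mathcal T|/u_0\ge csu_0^3. \tag{A18}$$

The vector $D_J$ is $N$-sparse, so (A6) yields $R(u)\ge csu_0^2$. If $D\notin\mathcal O$, the same bound follows from $N\beta_{\min}^2\gg s\ell^3$. Since $u_0\to\infty$, this completes the proof of (b).

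For (d), we may assume $V(u)\le su_0^2$. Then $D$ has at most $2su_0^2\le k_*$ nonzero entries. The Lasso optimality conditions give

$$\|X'XD\|_\infty\le\|X'\epsilon\|_\infty+\sqrt u\le C\sqrt\ell.$$

Hence, by (A3),

$$c\|D\|^2\le\|XD\|^2\le C\sqrt\ell\,\|D\|_1\le C\sqrt{s\ell u_0^2}\,\|D\|.$$

So $\|D\|^2\le Cs\ell^3$, and $D\in\mathcal O$. Let $\mathcal A$ be the support of $D_J$. By (A5), (A10), (A13) and (A15),

$$\|\bar WD_J\|^2\le C\sum_{j\in\mathcal A}U_j\le C\Big\{V(u)u_0+\sum_j(U_j-u_0)_+\Big\}\le C\{V(u)+s\}u_0.$$

Comparison with (A18) gives $V(u)\ge csu_0^2$. ∎

### Appendix A.5. Proof of Theorem 1

Let $R_k(u)$ be the quantity $R(u)$ for the $k$th training set. Let $\epsilon^{(k)}$ be the vector of errors in fold $k$, and put $n_v=n/K$. Define

$$\Gamma_k(u)=m\big\{CV_k(u)-\|\epsilon^{(k)}\|^2/n_v\big\},\qquad\bar\Gamma(u)=\frac1K\sum_k\Gamma_k(u).$$

Given the training set and $\epsilon^{(k)}$, the validation predictors are Gaussian. Thus, for each $k$ and $u$,

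$$\Gamma_k(u)=R_k(u)\frac{\|w\|^2}{n_v}-2\sqrt{mR_k(u)}\,\frac{w'\epsilon^{(k)}}{n_v},$$

where $w$ is conditionally standard normal in $\mathbb R^{n_v}$. Apply normal and chi-square tail bounds, with a union bound over the folds and over $\mathcal U$. With probability tending to one,

$$|\Gamma_k(u)-R_k(u)|\le C\sqrt{\ell/n}\,R_k(u)+C\sqrt{\ell R_k(u)}\le Cd(R_k(u))$$

for all $k$ and all $u\in\mathcal U$.

Intersect this event with $\{\chi_n\le C\}$ and with the events of Lemma A3 for the $K$ training sets and the full sample. The intersection has probability at least $1-\alpha$ for suitable constants. On it, (A1) shows that parts (a) and (b) of Lemma A3 also hold for each $\Gamma_k$ on $\mathcal U$.

**The minimum.** Put $d_0=d(su_0)$, so that $d_0\le C(s+\ell\sqrt s)$. By (a), (b) and (A1), for $u\in\mathcal U$,

$$\Gamma_k(u)\ge qu_0+cs|u-u_0|-Cd_0\quad(u\le H/s),\qquad\Gamma_k(u)\ge cH\quad(u>H/s). \tag{A19}$$

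By C5 and $u_0\le C\log p$, there is a candidate in $[u_0,u_0+C]$. At this candidate, $\bar\Gamma\le qu_0+Cd_0=o(H)$. Therefore

$$|\hat u_{min}-u_0|\le Cd_0/s,$$

which is the first claim of (i).

**The standard error.** Each $\Gamma_k(\hat u_{min})$ is at least $qu_0-Cd_0$, and their mean is at most $qu_0+Cd_0$. Since $K$ is fixed, each of them equals $qu_0+O(d_0)$. The sample standard deviation is a seminorm that vanishes on constant vectors. Hence

$$m\,SE(\hat u_{min})=m\,SE_0+O(d_0)=qh\chi_n+O(d_0).$$

This also proves Remark 2.

**The 1se choice.** Put $u_1=u_0+h\chi_n$ and $d_1=d(su_1)\ge d_0$. A candidate $u$ satisfies the inequality in (2) exactly when $\bar\Gamma(u)\le T$, where

$$T=\bar\Gamma(\hat u_{min})+m\,SE(\hat u_{min})=qu_1+O(d_0).$$

Since $su_1\le C(s\ell+\sqrt n)=o(H)$, no candidate above $H/s$ qualifies. For a qualifying candidate in $[u_1,H/s]$, part (a) gives $qu-Cd(su)\le qu_1+Cd_1$. By (A1), it follows that

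$$\hat u_{1se}\le u_1+Cd_1/s.$$

For the lower bound, put $u'=u_1-C'd_1/s$ with $C'$ a large constant, and $u''=u'/(1+C_0/\log p)$.

- If $u''\ge u_0$, then C5 provides a candidate in $[u'',u']$. It qualifies by (a), so $\hat u_{1se}\ge u''$.
- If $u''<u_0$, then $\hat u_{1se}\ge\hat u_{min}\ge u''-Cd_1/s$.

Combining the bounds,

$$|\hat u_{1se}-u_1|\le C(d_1/s+u_1/\log p).$$

By C3,

$$d_1\le C\big(s+\ell\sqrt s+n^{1/4}\sqrt\ell+\sqrt n/\ell^2\big)=O(s)+o(\sqrt n).$$

Also, $u_1/\log p\le C(1+h/\log p)$. The error is therefore $O(1)+o(h)$, which completes (i).

Finally, $a\hat u_{min}\le a\hat u_{1se}\le H/s$. Parts (c) and (d) of Lemma A3 hold for the full sample simultaneously in $u$. They therefore apply at these two data-dependent levels, and give (ii). ∎

### Appendix A.6. Proof of Theorem 2 and Corollary 1

Let $u_*$ be $u_F$ or $u_R$, and put $t=u_*/a-u_0$. Lemma A1 gives the following orders.

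| | $u_*=u_F$ | $u_*=u_R$ |
|---|---|---|
| $a<1$ | $t\asymp L$ | $t\asymp L+\log(sL)\asymp\log p$ |
| $a=1$ | $t\asymp\log L$ | $t\asymp\log(sL)\asymp\log(s\log p)$ |
| $a>1$ | $-t\asymp L$ | $c\log(sL)-CL\le t\le C\log(sL)-cL$ |

Thus $h+|t|\to\infty$ always holds for $u_F$. It holds for $u_R$ if $a\le1$ or $s=o(\sqrt n)$, and it is assumed in part (ii). By Theorem 1,

$$\frac{\hat u_{1se}-u_*/a}{h+|t|}=\frac{h\chi_n-t}{h+|t|}+o_P(1).$$

Every subsequence has a further subsequence on which the right side converges in distribution to $h_0\chi-t_0$, with $h_0+|t_0|=1$. This limit has no atom at zero. Hence $|a\hat u_{1se}-u_*|\to\infty$ in probability. Moreover, with probability tending to one, $a\hat u_{1se}-u_*$ has the sign of $\chi_n-t/h$.

By (A2) and monotonicity, $\hat\nu/\nu(u_*)$ tends in probability to zero on $\{\chi_n>t/h\}$, and to infinity on the complement. We now apply Theorem 1(ii).

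- Take $u_*=u_R$. On the first event, with probability tending to one, $S\subset\hat S$ and $V<1$, so $\hat S=S$. On the complement, $V\ge1$ with probability tending to one.
- Take $u_*=u_F$. On the first event, $V/s\to0$ and $S\subset\hat S$, so $\mathrm{FDP}\to0$. On the complement, $V/s\to\infty$, so $\mathrm{FDP}\ge V/(V+s)\to1$.

Since $\chi$ has a continuous distribution, the distribution function of $\chi_n$ converges uniformly. This proves (i) and (ii) of Theorem 2.

If $s\ge\ell^2$, then $\hat u_{min}=u_0+O_P(1)$. So $a\hat u_{min}-u_*\to-\infty$ in probability whenever $t\to\infty$, and the same argument proves (iii).

For the corollary, note that $\chi$ has a positive density on $(0,\infty)$. Hence $P(\chi>t/h)\to1$ if and only if $\limsup t/h\le0$. Likewise, $P(\chi>t/h)\to0$ if and only if $t/h\to\infty$. Since $h\asymp\sqrt n/s$, the first two rows of the table give the claims for $a\le1$.

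For $a>1$, the last row gives $r_F<0$, and $t\le C\log s$ for $u_*=u_R$. So the FDP tends to zero, and $s\log s=o(\sqrt n)$ implies selection consistency. If $L\le c\log s$ with $c$ small enough, the last row gives $t\asymp\log s\to\infty$. The two equivalences then follow as before. ∎
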